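# MINIMUM ENTROPY PURSUIT: A SHORT PROOF OF ROBUSTNESS TO NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian minimum entropy pursuit (Lagrangian-MEP) estimates a signal from linear measurements by penalizing the squared residual with a conditional empirical entropy. Jalali and Poor showed that, with suitable parameters, it recovers a $[0,1]$-valued stationary $\psi^*$-mixing source from Gaussian measurements with small noise, at any sampling rate above the upper information dimension. We give a short, self-contained proof of this theorem, based on Kraft's inequality for the penalty itself. It needs no Lempel-Ziv coding, no concentration of empirical distributions and no singular value estimate. The same proof covers strongly mixing sources and gives a rate of convergence.

***Index Terms*—Compressed sensing, universal coding, information dimension, Kraft's inequality, mixing processes**

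## I. INTRODUCTION

In compressed sensing, a vector $X^n\in\mathbb R^n$ is estimated from $Y^m=AX^n+Z^m$, where $A$ is a known $m\times n$ matrix and $Z^m$ is noise. Prior knowledge such as sparsity makes this possible with $m<n$ [3], [4]. A *universal* decoder has to succeed without being told which structure the signal has.

Universal decoders based on Kolmogorov complexity were analyzed in [5]. Baron, Duarte and Zhu [6], [7] proposed a decoder that uses conditional empirical entropy instead. Jalali and Poor named it Lagrangian-MEP and proved that it recovers bounded $\psi^*$-mixing sources at sampling rates above their upper information dimension (ID) [2]. The main theorem of their noise analysis, [1, Theorem 3], states that the same rates suffice under small noise. The ID is the optimal rate for memoryless discrete-continuous sources [8], and for finite-variance $\psi^*$-mixing sources whose finite-dimensional marginals have local dimensions almost everywhere [9]. Bayesian counterparts of the decoder are studied in [10], [11].

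The only earlier proof of the robustness theorem that we know is the one in [1], [2]. It rests on three auxiliary results: an exponential concentration theorem for empirical distributions of growing order, a comparison of Lempel-Ziv code length with empirical entropy over growing alphabets, and a bound on the largest singular value of $A$. In this paper we prove the theorem without any of them. One weighted union bound controls the error of every candidate reconstruction by its empirical entropy and its distance from the signal after measurement. These are the two quantities that the decoder keeps small.

The ingredients are classical. Weighting a union bound by Kraft's inequality is the method of Barron and Cover [12], which was applied to random projections in [13] and to random design regression in [14]. Our Lemma 1 is the method-of-types bound [15] on Shtarkov's sum [16]. Bounding empirical entropy by a linear function of the empirical distribution, as we do in Lemma 2, also appears in [11]. The contribution here is to combine these ideas into a direct proof at the ID threshold.

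Section II gives the background and Section III describes the decoder. Section IV states the robustness theorem and a companion bound for Gaussian noise, and Section V compares the proofs. The whole proof of the robustness theorem is in Appendix A. Appendix B treats Gaussian noise. Appendix C shows that two conditions left implicit in [1] cannot be dropped.

### I-A. Notation

We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$. For a vector $v\in\mathbb R^j$ of any length,
$$|v|\triangleq \|v\|_2/\sqrt j$$
is its root mean square norm. The quantizer $[x]_b\triangleq2^{-b}\lfloor2^bx\rfloor$ acts on vectors coordinatewise. It maps $\mathcal X=[0,1]$ onto a set $\mathcal X_b$ with $q\triangleq2^b+1$ elements. The base of $\log$ is $2$, and that of $\ln$ is $\mathrm e$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $S_n=O_{\mathrm P}(a_n)$ if $S_n/a_n$ is bounded in probability.

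## II. BACKGROUND

### II-A. Conditional empirical entropy

We follow the indexing of [1], and set $N\triangleq n-k-1$.

**Definition 1.** *For $u^n\in\mathcal X_b^n$, let $V^{k+1}=u_{I-k}^I$, where $I$ is uniform on $\{k+1,\dots,n-1\}$. The $k$-th order conditional empirical entropy is $\hat H_k(u^n)\triangleq H(V_{k+1}|V^k)$.*

Thus $0\le\hat H_k\le\log q\le b+1$. Let $Q_u$ be the conditional law of $V_{k+1}$ given $V^k$, taken to be uniform for contexts that do not occur. For every transition kernel $Q$ from $\mathcal X_b^k$ to $\mathcal X_b$,
$$\hat H_k(u^n)\le\frac1N\sum_{i=k+1}^{n-1}\log\frac1{Q(u_i|u_{i-k}^{i-1})},\qquad\text{with equality for }Q=Q_u. \tag{1}$$
Indeed, the right side minus the left side is the conditional relative entropy of $Q_u$ with respect to $Q$.

### II-B. Information dimension

**Definition 2** ([2])**.** *For a stationary process $\mathbf X$ with values in $[0,1]$, let*
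$$\bar d_\ell\triangleq\limsup_{b\to\infty}\frac{H([X_{\ell+1}]_b\,|\,[X^\ell]_b)}{b}.$$
*The upper ID of $\mathbf X$ is $\bar d_o\triangleq\lim_{\ell\to\infty}\bar d_\ell$.*

The limit exists because conditioning reduces entropy.

### II-C. Mixing processes

For $g\ge1$, let
$$\alpha(g)\triangleq\sup\big(\mathrm P(\mathcal A\cap\mathcal B)-\mathrm P(\mathcal A)\mathrm P(\mathcal B)\big),\qquad \psi^*(g)\triangleq\sup\frac{\mathrm P(\mathcal A\cap\mathcal B)}{\mathrm P(\mathcal A)\mathrm P(\mathcal B)}.$$
Both suprema range over all $j$ and all events $\mathcal A\in\sigma(X^j)$ and $\mathcal B\in\sigma(X_{j+g}^\infty)$ of positive probability.

**Definition 3.** *The process is strongly mixing if $\alpha(g)\to0$, and $\psi^*$-mixing if $\psi^*(g)\to1$.*

Since $0\le\alpha(g)\le\psi^*(g)-1$, every $\psi^*$-mixing process is strongly mixing. See [17] for a survey.

## III. MINIMUM ENTROPY PURSUIT

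Throughout, $A$ has i.i.d. $\mathcal N(0,\frac1n)$ entries and is independent of $\mathbf X$. Given $Y^m=AX^n+Z^m$, the Lagrangian-MEP decoder [1, Eq. (2)] returns
$$\hat X^n\in\underset{u^n\in\mathcal X_b^n}{\arg\min}\ \Big(\hat H_k(u^n)+\lambda\,|Au^n-Y^m|^2\Big), \tag{2}$$
with ties broken arbitrarily. For a fixed $r>0$, the quantization level and the memory satisfy
$$b=\lceil r\log\log n\rceil,\qquad k\to\infty,\qquad k=o\Big(\frac{\log n}{\log\log n}\Big). \tag{3}$$

Theorem 3 of [1] concerns a $\psi^*$-mixing source, with $r>1$, $\lambda=(\log m)^{2r}$ and $m\ge(1+\delta)\bar d_on$ for some $\delta>0$. It asserts that $|\hat X^n-X^n|\to0$ in probability if $|Z^m|\le c_m$ w.h.p., where $c_m=O((\log m)^{-r})$.

Two conditions are implicit in that statement. First, $k$ must diverge. The proof in [1] needs this for its event $\mathcal E_2$, and the condition is explicit when the noiseless theorem is restated in [11, Theorem 2]. Second, if $\bar d_o=0$, the inequality on $m$ is vacuous, and we read it as requiring a positive sampling rate. Appendix C shows that the assertion is false if either condition is omitted.

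## IV. ROBUSTNESS OF MEP TO NOISE

**Theorem 1.** *Let $\mathbf X$ be a stationary, strongly mixing process with values in $[0,1]$. Let $b$ and $k$ satisfy* (3)*, let $\lambda=(\log m)^{2r}$, and assume that*
$$R\triangleq\liminf_{n\to\infty}\frac mn>\bar d_o,$$
*where $R=\infty$ is allowed. Let the noise $Z^m$, which may depend on $A$ and $\mathbf X$, satisfy $\mathrm P(|Z^m|>c_m)\to0$ for a deterministic sequence $c_m=O((\log m)^{-r})$. Then the solution of* (2) *satisfies*
$$\frac{(\log n)^{r\gamma}}{\sqrt n}\,\|\hat X^n-X^n\|_2\xrightarrow{\mathrm P}0\qquad\text{for every }0\le\gamma<1-\bar d_o/R.$$

The case $\gamma=0$ contains [1, Theorem 3].

The proof turns on one inequality. With high probability, simultaneously for all $u^n\in\mathcal X_b^n$,
$$|u^n-X^n|\le2\cdot2^{\frac nm\hat H_k(u^n)}\,|A(u^n-X^n)|. \tag{4}$$
Compare the cost of $\hat X^n$ with that of $[X^n]_b$. This shows that, at $u^n=\hat X^n$, the last factor in (4) is $O_{\mathrm P}(\sqrt b\,2^{-b})$, while the exponent is at most $\theta b$ for some $\theta<1$. The product therefore tends to zero.

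The same lemmas also handle noise of constant power.

**Theorem 2.** *Let $\mathbf X$, $b$ and $k$ be as in Theorem 1, with $\bar d_o>0$. Fix $\sigma,\delta,w>0$ and $\tau\in(0,1)$. Let $Z^m$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, independent of $(A,\mathbf X)$, and let*
$$\lambda=\frac{w\bar d_ob}{\sigma^2},\qquad m\ge\frac{4}{\tau^2\log\mathrm e}(1+w+\delta)\,\bar d_o\,b\,n.$$
*Then, with high probability, the solution of* (2) *satisfies*
$$\frac1{\sqrt{n\sigma^2}}\|\hat X^n-X^n\|_2\le\sqrt{\frac{1+\delta/2}{(1-\tau^2/2)\,w}}.$$

The bound in [1, Theorem 4] is a sum of three positive terms, one of which is $\sqrt{(1+\delta/2)/((1-\tau)w)}$. Theorem 2 therefore implies it. Here we take the decoder to be the one that [1] defines for noisy measurements, its Eq. (2), and read the reference to its Eq. (1) in that theorem as a misprint.

## V. DISCUSSION

Like the proof in [1], ours compares the minimizer with the quantized source and uses a Chernoff bound for a Gaussian vector. The other steps change as follows.

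| Task | In [1], [2] | Here |
|---|---|---|
| Count the candidates | Lempel-Ziv code, and a comparison of its length with $\hat H_k$ | Sum the equality case of (1) |
| Bound $\hat H_k([X^n]_b)$ | Exponential $\ell_1$ concentration of empirical distributions of growing order | Chebyshev's inequality for one scalar average with fixed memory |
| Bound $A([X^n]_b-X^n)$ | Largest singular value of $A$ | Its second moment |
| Bound $A(\hat X^n-X^n)$ from below | Union bound over a set defined by a code length threshold, with a parameter to tune | Inequality (4), for all candidates at once |

Mixing is used only in the variance estimate of Lemma 2, which is why strong mixing suffices. We do not settle whether ergodicity alone is enough, a question raised for noiseless MEP in [9]. Nor do we claim that the error bounds in Theorems 1 and 2 are optimal.

## APPENDIX A
## PROOF OF THEOREM 1

We drop the superscripts giving the lengths of vectors, and write $d=\bar d_o$ and $U=[X]_b$. All three lemmas assume (3).

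**Lemma 1.** $\displaystyle\sum_{u\in\mathcal X_b^n}2^{-n\hat H_k(u)}\le2^{o(n)}$.

*Proof.* The kernel $Q_u$ is determined by $q^{k+1}$ counts in $\{0,\dots,n-1\}$. Hence the set $\mathcal Q=\{Q_u:u\in\mathcal X_b^n\}$ has at most $n^{q^{k+1}}$ elements. By the equality case of (1),
$$2^{-n\hat H_k(u)}\le2^{-N\hat H_k(u)}\le\sum_{Q\in\mathcal Q}\ \prod_{i=k+1}^{n-1}Q(u_i|u_{i-k}^{i-1}).$$
For fixed $Q$, $u_1^k$ and $u_n$, the product sums to one over the other coordinates of $u$. So the sum in the lemma is at most $q^{k+1}n^{q^{k+1}}$. This is $2^{o(n)}$, because $q^{k+1}=n^{o(1)}$ by (3). ∎

**Lemma 2.** *If $\mathbf X$ is stationary and strongly mixing, then for each $\epsilon>0$, $\hat H_k(U)\le(d+\epsilon)b$ w.h.p.*

*Proof.* Fix $\ell$ with $\bar d_\ell<d+\epsilon/2$. Let $P_b$ be the conditional law of $U_{\ell+1}$ given $U_1^\ell$. Mix it with the uniform law, and set
$$Q=\tfrac12\big(P_b+\tfrac1q\big),\qquad W_i=-\log Q(U_i|U_{i-\ell}^{i-1}).$$
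Since $Q\ge1/(2q)$, we have $0\le W_i\le b+2$. Since $Q\ge P_b/2$, for large $n$,
$$\mathrm EW_i\le H(U_{\ell+1}|U_1^\ell)+1\le(d+\epsilon/2)b.$$
Once $k\ge\ell$, inequality (1) gives $\hat H_k(U)\le\bar W\triangleq\frac1N\sum_{i=k+1}^{n-1}W_i$.

If $j=i+\ell+g$ with $g\ge1$, then $W_i$ is a function of $X_1^i$ and $W_j$ is a function of $X_{i+g}^j$. Writing $W_i=\int_0^{b+2}\mathbb 1\{W_i>s\}\,ds$, we get
$$\mathrm{Cov}(W_i,W_j)=\int_0^{b+2}\!\!\int_0^{b+2}\mathrm{Cov}\big(\mathbb 1\{W_i>s\},\mathbb 1\{W_j>t\}\big)\,ds\,dt\le(b+2)^2\alpha(g).$$
For $|i-j|\le\ell$, the covariance is at most $(b+2)^2$. Therefore
$$\mathrm{Var}\,\bar W\le\frac{(b+2)^2}N\Big(2\ell+1+2\sum_{g=1}^N\alpha(g)\Big)=o(b^2).$$
By Chebyshev's inequality, $\bar W\le(d+\epsilon)b$ w.h.p. ∎

For fixed $v\in\mathbb R^n$, the entries of $Av$ are i.i.d. $\mathcal N(0,|v|^2)$. Hence, for $s\ge0$,
$$\mathrm E|Av|^2=|v|^2,\qquad\mathrm E\,\mathrm e^{-sm|Av|^2}=(1+2s|v|^2)^{-m/2}. \tag{A.1}$$

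**Lemma 3.** *If $\liminf m/n>0$, then w.h.p.* (4) *holds for all $u\in\mathcal X_b^n$.*

*Proof.* For $v\ne0$ and $t>0$, Markov's inequality and (A.1) with $s=1/(2t^2|v|^2)$ give
$$\mathrm P(|Av|\le t|v|)\le\mathrm e^{m/2}(1+t^{-2})^{-m/2}\le(\sqrt{\mathrm e}\,t)^m.$$
Condition on $X$. For each $u\ne X$, take $v=u-X$ and $t=\frac12\,2^{-\frac nm\hat H_k(u)}$. The probability that (4) fails for some $u$ is then at most
$$\big(\sqrt{\mathrm e}/2\big)^m\sum_u2^{-n\hat H_k(u)}.$$
This tends to zero by Lemma 1, since $\sqrt{\mathrm e}<2$. ∎

*Proof of Theorem 1.* We have $(\log n)^r\le2^b\le2(\log n)^r$, and $m\ge\sqrt n$ for large $n$. Thus $c_m=O(2^{-b})$ and $1/\lambda=O(4^{-b})$. By (A.1), $\mathrm E|A(U-X)|^2=\mathrm E|U-X|^2\le4^{-b}$, so
$$|AU-Y|\le|A(U-X)|+|Z|=O_{\mathrm P}(2^{-b}).$$
Comparing $\hat X$ with $U$ in (2) now gives
$$\hat H_k(\hat X)+\lambda|A\hat X-Y|^2\le\hat H_k(U)+\lambda\,O_{\mathrm P}(4^{-b}). \tag{A.2}$$
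Both terms on the left are nonnegative, and we bound each in turn.

*The residual.* Divide (A.2) by $\lambda$ and use $\hat H_k(U)\le b+1$. This gives $|A\hat X-Y|^2=O_{\mathrm P}(b\,4^{-b})$, and so
$$|A(\hat X-X)|\le|A\hat X-Y|+|Z|=O_{\mathrm P}(\sqrt b\,2^{-b}). \tag{A.3}$$

*The entropy.* Fix $\theta$ with $d/R<\theta<1-\gamma$. We claim that
$$\tfrac nm\hat H_k(\hat X)\le\theta b\quad\text{w.h.p.} \tag{A.4}$$
For those $n$ with $m>n^2$, this is immediate from $\hat H_k\le b+1$. For the others, $\lambda=O(4^b)$, so (A.2) gives $\hat H_k(\hat X)\le\hat H_k(U)+O_{\mathrm P}(1)$. Since $b\to\infty$, the claim follows from Lemma 2 with any $\epsilon$ such that $(d+\epsilon)/R<\theta$.

By Lemma 3, we may substitute (A.3) and (A.4) into (4). Hence
$$(\log n)^{r\gamma}|\hat X-X|\le2^{\gamma b}|\hat X-X|=O_{\mathrm P}\big(\sqrt b\;2^{-(1-\gamma-\theta)b}\big),$$
which tends to zero in probability. ∎

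## APPENDIX B
## PROOF OF THEOREM 2

We use the exponential moment argument of [12]. Let $\Delta(u)=|Au-Y|^2-|Z|^2$. With $v=u-X$,
$$\Delta(u)=|Av|^2-\tfrac2m\langle Av,Z\rangle.$$
The estimate $\hat X$ minimizes $J(u)\triangleq\hat H_k(u)+\lambda\Delta(u)$. By (A.1) and the Cauchy-Schwarz inequality, $\lambda\,\mathrm E|\Delta(U)|\le\lambda(4^{-b}+2\sigma2^{-b})\to0$. Lemma 2 then shows that, w.h.p.,
$$J(\hat X)\le J(U)\le(1+\delta/4)\,db. \tag{B.1}$$

Define
$$a=\frac{2wdbn\ln2}m,\qquad y=\frac{(1+\delta/2)\,a}w,\qquad D=\frac{1+\delta/2}{(1-\tau^2/2)\,w}.$$
The assumption on $m$ gives $a+y\le\tau^2/2$. Hence $1-\tau^2/2\le(1-a)(1-y)$, and
$$1+a(1-a)D=1+\frac{(1-a)y}{1-\tau^2/2}\ge\frac1{1-y}\ge\mathrm e^y.$$

Condition on $X$, and call $u$ *far* if $|u-X|^2>\sigma^2D$. For a far $u$, average first over $Z$, and then over $A$ using (A.1):
$$\begin{aligned}
\mathrm E\,2^{-n\lambda\Delta(u)}&=\mathrm E\exp\Big(-\frac{am}{2\sigma^2}|Av|^2+\frac a{\sigma^2}\langle Av,Z\rangle\Big)=\mathrm E\exp\Big(-\frac{a(1-a)m}{2\sigma^2}|Av|^2\Big)\\
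&=\Big(1+\frac{a(1-a)|v|^2}{\sigma^2}\Big)^{-m/2}\le\mathrm e^{-my/2}=2^{-(1+\delta/2)dbn}.
\end{aligned}$$
By Markov's inequality and Lemma 1, the probability that some far $u$ has $J(u)\le(1+\delta/4)db$ is at most
$$2^{(1+\delta/4)dbn}\sum_{u\text{ far}}\mathrm E\,2^{-nJ(u)}\le2^{-\delta dbn/4+o(n)}\to0.$$
Together with (B.1), this shows that w.h.p. $\hat X$ is not far. ∎

## APPENDIX C
## THE TWO IMPLICIT CONDITIONS

These examples are not used in the proofs above.

**Zero information dimension.** For i.i.d. fair bits, $\bar d_o=0$, so $m=1$ satisfies $m\ge(1+\delta)\bar d_on$. Then $\lambda=0$, and the zero vector minimizes (2). Its error tends to $1/\sqrt2$.

**Bounded memory.** Take $k=0$ and $m=\lceil n/2\rceil$. Let $X_i=\max(S_i,\dots,S_{i+4})^5$, where the $S_i$ are i.i.d. uniform on $[0,1]$. This process is finitely dependent, hence $\psi^*$-mixing, and each $X_i$ is uniform. Since $\mathrm P(X_2\ne X_1)=1/3$, we have $H([X_2]_b|[X_1]_b)\le1+(b+1)/3$. Thus $\bar d_o\le1/3$, and $m\ge\frac32\bar d_on$.

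Let $T$ be uniform on $[0,1]^n$ and independent of $(A,X)$. Let $\Pi$ be the permutation matrix that fixes the last coordinate and puts the other entries of $T$ in the same rank order as those of $X$, with ties broken by index. If $F$ and $G$ are the empirical distribution functions of $X_1^{n-1}$ and $T_1^{n-1}$, then
$$|\Pi T-X|^2\le\frac1n+\int_0^1|F(s)-G(s)|\,ds.$$
Both $F(s)$ and $G(s)$ have mean $s$ and variance $O(1/n)$, uniformly in $s$. So $\mathrm E|\Pi T-X|^2=O(n^{-1/2})$, and by (A.1) the noise $Z=A(\Pi T-X)$ is admissible with $c_m=(\log m)^{-r}$.

Now $Y=BT$, where $B=A\Pi$ has the law of $A$ and is independent of $T$. As $\hat H_0$ is invariant under $\Pi$, the vector $\Pi^{-1}\hat X$ solves (2) for the data $(B,BT)$. The solution is almost surely unique, because the difference between two candidates' costs is almost surely a nonconstant affine function of $T$. Write it as $f(B,BT)$.

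Fix $B$ of rank $m$, and consider the set of $t\in[0,1]^n$ with $|f(B,Bt)-t|\le\epsilon$. Its projection onto the row space of $B$ lies in a ball of radius $\sqrt n$. Its intersection with each translate of $\ker B$ lies in a ball of radius $\epsilon\sqrt n$. A $j$-dimensional ball of radius $\rho$ has volume at most $(2\pi\mathrm e\rho^2/j)^{j/2}$, so by Fubini's theorem the set has volume at most $C^n\epsilon^{n-m}$ for an absolute constant $C$.

For a small fixed $\epsilon$, this volume tends to zero. Hence w.h.p. $|\hat X-\Pi T|>\epsilon$, and so w.h.p. $|\hat X-X|>\epsilon/2$.
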